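# Sparse Logistic Regression among Noisy and Uninformative Samples: Polynomial-Time Joint Selection with Matching Low-Degree and Statistical Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Logistic regression is often trained on data with irrelevant features, corrupted samples, and many samples that say little about the decision boundary, as happens under class imbalance. We study the cost of facing these problems at once. The samples are independent and follow a logistic model with $\tau$ relevant features, except for $o$ (in expectation) with arbitrary features and labels. The classes overlap in an unknown, non-degenerate, sub-Gaussian component worth $m$ samples. The remaining samples may be arbitrarily numerous and have arbitrary feature distributions. Given these parameters, a polynomial-time algorithm jointly selects $\tau$ features and a nearly balanced set of samples, and reaches small parameter error once

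$$m\gtrsim \tau^{2/3}(\tau+o)^{5/6}+o,$$

up to logarithmic factors. For low-degree tests and statistical query algorithms, we prove that this threshold, and the whole error curve beyond it, are optimal up to logarithmic factors when problem sizes are polynomial in $\tau$ and there are at least $\tau^3$ features. When $o/m$ is a small constant, the threshold is $\tau^4$. Exhaustive search needs only about $\tau$ samples, and polynomial time needs at most about $\tau^2$ when either the noisy or the uninformative samples are absent.

**Index Terms**—Sparsity, sample selection, feature selection, imbalanced classification, logistic regression, statistical-computational gaps.

## 1 Introduction

Studies that search for imaging biomarkers measure many features, of which few relate to the disease. Some of their samples are wrongly measured or diagnosed. Many others are correct but uninformative: they belong to a large, easily classified majority, or the relevant features happen to be redundant on them.

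Adeli et al. [1] argued that noise, irrelevant features, and imbalance are too entangled to be handled separately before training. They placed cardinality constraints on both the samples and the features of a logistic regression and analyzed convergence of their solver to a local minimum. Local optimality leaves the underlying questions open. Can an efficient method select samples and features so that it recovers the true model? How much informative data does it need? Is the combination of problems really harder than each one alone?

We answer these questions in the model of Section 2.1, which has $n$ independent samples, $m$ of them informative and $o$ noisy. Table 1 lists four special cases.

**TABLE 1:** Number $m$ of informative samples that suffices for a small constant error, up to logarithms. Here $\eta>0$ is a small constant, chosen small relative to $m/n$ in the second row. The last two polynomial-time entries are optimal for low-degree tests and statistical query (SQ) algorithms.

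| Present besides irrelevant features | Exhaustive search | Polynomial time |
|---|---|---|
| Nothing ($o=0$, $n=O(m)$) | $\tau$ | $\tau$ |
| Noisy samples ($o=\eta m$, $n=O(m)$) | $\tau$ | $\tau^2$ |
| Uninformative samples ($o=0$, any $n$) | $\tau$ | $\tau^{3/2}$ |
| Both ($o=\eta m$, any $n$) | $\tau$ | $\tau^4$ |

### 1.1 Related Works

**Imbalanced Classification.** Local case-control sampling [2] keeps a sample with a probability that reflects how surprising its label is under a pilot model, and corrects the fit by an offset. Its analysis is asymptotic, in fixed dimension. We use this rule with a pilot that changes after every selected sample.

**Feature Selection.** Standard bounds for $\ell_1$-regularization assume restricted strong convexity of the whole dataset [3], which uninformative samples can destroy. Sparse near-dependencies among features are a known source of computational hardness [4], [5], and our hard datasets contain one.

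**Sample Selection.** Robust sparse estimation, including logistic models with isotropic Gaussian features, is possible with about $\tau^2$ samples [6]. For sparse means, higher moments and more samples buy higher accuracy, and a quartic sample size appears when near-optimal accuracy is required with unknown covariance [7]. These results assume that nearly all samples come from one well-behaved distribution. Our lower bounds use the hidden-direction and moment-matching technique of [8], [9]. For dense linear regression, [10] gives evidence that robustness becomes costly when the noise rate times the condition number is large.

**Joint Selection of Samples and Features.** The closest model is that of Kelner et al. [11], who reweight linear measurements during sparse recovery when an unknown subset of them is a restricted isometry. Their added rows may depend on the good ones, which ours may not. Their error is proportional to the measurement noise, so it does not vanish as $m$ grows at a constant noise level.

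### 1.2 Summary and Contributions

Our algorithm selects samples up to a quota while controlling the low-order moments of the selected set. If the quota is reached, those moments guarantee that the set is informative, even after discounting noisy samples. If it is not reached, the set is small and has retained a constant share of the informative samples. The selection rule draws on Blackwell approachability [12] and online thinning [13]. The fit draws on online-to-confidence-set conversion [14] and shrinking search regions [15].

The contributions are two-fold. (1) Theorem 2.7 gives a polynomial-time error bound that depends only logarithmically on the number of uninformative samples and on the class imbalance. (2) Theorem 3.2 matches this bound for low-degree tests and SQ algorithms, over all polynomial scalings of $m$ and $o$.

## 2 Logistic Regression with Screened Sample and Feature Selection

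We define the model in Section 2.1, give the algorithm in Section 2.2, and analyze it in Section 2.3.

### 2.1 Modelling Noisy and Uninformative Samples

The samples $(x_i,y_i)\in\mathbb R^p\times\{-1,+1\}$, $i\le n$, are independent but need not be identically distributed. Let $\sigma(t)=\log(1+e^{-t})$ and $s(t)=1/(1+e^{-t})$. A bias term is treated as the weight of a constant feature.

**Definition 2.1.** For $K\ge1$, a distribution $\nu$ on $\mathbb R^p$ is *$K$-regular* if, for every unit vector $u$ and every real $j\ge1$,

$$\nu(|u^\top x|\ge1)\ge 7/8,\qquad \mathbb E_\nu|u^\top x|^j\le (K\sqrt j)^j .$$

The law of sample $i$ is a sum $\mu_i+\mu_i'$ of nonnegative measures. The sample is *clean* if drawn from $\mu_i$ and *noisy* otherwise. With $m\ge1$ and $0\le o\le m$, we assume:

- **(A1)** Under each $\mu_i$, the label has conditional law $s(y\,\beta^{*\top}x)$, where $\|\beta^*\|_0\le\tau$.
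- **(A2)** The masses of the $\mu_i'$ sum to at most $o$.
- **(A3)** There are $K$-regular $\nu_i$ and numbers $q_i\ge0$ with $\sum_i q_i\ge m$ such that $\mu_i(E\times\{y\})\ge q_i\nu_i(E)$ for both labels $y$ and all Borel sets $E$.

The $\nu_i$ and $q_i$ are unknown. For example, suppose a subpopulation has well-conditioned, suitably scaled Gaussian features, with slopes of bounded norm and any bias. Conditioning on a bounded slope term gives (A3), with $m$ of the order of that subpopulation's *smaller* class.

Fix an even integer $b\ge4$. Throughout, $C$ and $c$ are positive constants depending only on $K$ and $b$. For $k\ge1$, define

$$\mathcal R(k,N)=\frac1m\Big[\sqrt{kN}+\min_{a\in\{2,4,\dots,b\}}o^{1-1/a}\big(N+k^{a/2}\sqrt N\big)^{1/a}\Big],\tag{1}$$

$$N_\star=m+k^{4/3}(k+o)^{2/3},\qquad \mathcal R_\star(k)=\mathcal R(k,N_\star),\qquad m_\star=k^{2/3}(k+o)^{5/6}+o .$$

In both theorems, $k$ will equal $\tau$ up to logarithms. The error curve is $\mathcal R_\star$, and $m_\star$ is its threshold, because

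$$c\,\frac{m_\star}{m}\le\mathcal R_\star(k)\le C\frac{\sqrt{(k+o)N_\star}}{m}\le C\Big(\frac{m_\star}m+\sqrt{\frac{m_\star}m}\Big).\tag{2}$$

For the upper bounds, take $a=2$ and use $N_\star\ge k^2$. For the lower bound, $\sqrt{kN_\star}\ge k^{3/2}$ and each term in the minimum is at least $o$. If $o\ge k$, use $N_\star\ge(k^2o)^{2/3}$. The term $a=2$ is then at least $k^{2/3}o^{5/6}$, and each term $a\ge4$ is at least $o\sqrt k\,(k/o)^{2/(3a)}\ge k^{2/3}o^{5/6}$.

### 2.2 Determining the Solution via Online Selection

We use two published results.

**Fact 2.2** ([16, Theorem 2.11]). Let $\mathcal U\subset\mathbb R^d$ be compact and convex, with $\|u\|_1\le A$ on $\mathcal U$. There is a deterministic *learner* that outputs $u_j\in\mathcal U$ after seeing $g_1,\dots,g_{j-1}$ and satisfies

$$\sum_j\langle u-u_j,g_j\rangle\le4AG\sqrt{N\log(3d)}\qquad\text{for all }u\in\mathcal U,$$

for any sequence of at most $N$ vectors with $\|g_j\|_\infty\le G$.

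The learner is follow-the-regularized-leader with a multiple of $\|u\|_q^2$, where $q=1+1/\log(3d)$. Exact minimization gives the constant $\sqrt2e<4$, so inverse-polynomial accuracy suffices.

**Fact 2.3** ([17]). There is an absolute $C_*\ge1$ such that the moment bound of Definition 2.1 implies that

$$(C_*K\sqrt a)^a\|u\|_2^a-\mathbb E_\nu(u^\top x)^a$$

is a sum of squares of polynomials in $u$, for every even $a$. (Apply the centered statement in [17] to $x$ multiplied by a random sign.)

For a failure probability $\delta\in(0,1)$ and large constants $C_0,C_1$ depending on $K$ and $b$, set

$$\Lambda=\log\frac{20np}{\delta},\quad k=\tau\Lambda^2,\quad B=eK\sqrt\Lambda,\quad N=\min\{n+1,\lceil C_0N_\star\rceil\},\quad r_{\min}=C_1\mathcal R(k,N).$$

Let $\Phi(x)=(B^{-a}x^{\otimes a})_{a=2,4,\dots,b}$. Let $\mathcal C$ be the set of tuples $M=(B^{-a}M^{(a)})_a$ of symmetric tensors such that

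- all entries of $M$ lie in $[-1,1]$;
- $M^{(2)}\succeq I/2$;
- $4(C_*K\sqrt a)^a\|u\|_2^a-\langle M^{(a)},u^{\otimes a}\rangle$ is a sum of squares for each $a$.

The set $\mathcal C$ is bounded. It contains a ball of inverse-polynomial radius around the tuple with $M^{(2)}=I$ and all other tensors zero. Linear optimization over it is therefore a semidefinite program solvable in polynomial time for fixed $b$.

---

**Algorithm 1** Screened Sample-Feature Selection

**Input:** the samples and $\tau,m,o,K,b,\delta$. **Initialization:** $\bar\beta=0$, $r=\Lambda$.

While $r\ge r_{\min}$, perform the following *pass*.

1. Set $S=\emptyset$ and $\mathcal U=\{u:\|u\|_2\le2r,\ \|u\|_1\le3\sqrt\tau r\}$. Start one learner on $\mathcal U$ and a second on the unit $\ell_1$-ball of tensor tuples.
2. *Select samples.* For $i=1,\dots,n$, as long as $|S|<N$:
   - Let $u_i$ and $Z_i$ be the learners' current outputs, and put $h_i=(\bar\beta+u_i)^\top x_i$.
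   - Deterministically find $M_i\in\mathcal C$ that maximizes $\langle Z_i,\cdot\rangle$ to within $1/N$.
   - Add $i$ to $S$ if all of the following hold:
     - **(S1)** $\|x_i\|_\infty\le B$ and $|u_i^\top x_i|\le12Kr$;
     - **(S2)** $\langle Z_i,\Phi(x_i)-M_i\rangle\le1/N$;
     - **(S3)** a fresh uniform variable on $[0,1]$ is at most $s(-y_ih_i)$.
   - If $i$ is added, give $y_ix_i$ to the first learner and $\Phi(x_i)-M_i$ to the second.
3. *Fit.* Find $\tilde\beta\in\bar\beta+\mathcal U$ that minimizes, to within $1$,
$$\ell(\beta)=\sum_{i\in S}\sigma\big(y_i(\beta^\top x_i-h_i)\big).$$
4. *Select features.* Keep the $\tau$ entries of $\tilde\beta$ of largest magnitude and round them to the nearest multiples of $r/(2\tau)$. Call the result $\bar\beta$, and halve $r$.

**Output:** $\hat\beta=\bar\beta$.

---

### 2.3 Convergence Properties

This section proves three lemmas and the main theorem. Lemma 2.4 controls the moments of the selected samples. Lemma 2.5 shows that selection retains informative samples and that the offsets $h_i$ correct for it. Lemma 2.6 bounds the error of the fit on $S$. Theorem 2.7 concludes that each pass halves the error bound.

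Write $V=m\,\mathcal R(k,N)$, $G_a=N+k^{a/2}\sqrt N$, and $t_i(\beta)=\beta^\top x_i-h_i$. Until $C_0,C_1$ are fixed at the end of the proof, the constants $C,c$ in the proofs do not depend on them. We assume $r_{\min}\le1$. Since $q_i\le1/2$, we have $n\ge2m$ and hence $N\ge m$. Every pass therefore satisfies

$$m\min(r,1)\ge C_1V\ge C_1\sqrt{kN},\qquad m\ge C_1^2k,\qquad k\le rV,\qquad k+o\le V.\tag{3}$$

Moreover $r_{\min}\ge\Lambda/\sqrt m$, so there are at most $1+\log_2\sqrt m\le n$ passes.

**Lemma 2.4.** In every pass, each $w$ with $\|w\|_2\le3r$ and $\|w\|_1\le5\sqrt\tau r$ satisfies

$$\sum_{i\in S}(w^\top x_i)^a\le CG_ar^a\quad(a=2,4,\dots,b),\qquad \sum_{i\in S}(w^\top x_i)^2\ge\frac{|S|}2\|w\|_2^2-Ck\sqrt N r^2 .$$

*Proof.* By (S2), $\sum_{i\in S}\langle Z_i,\Phi(x_i)-M_i\rangle\le1$. Fact 2.2 for the second learner then gives $\|\sum_{i\in S}(\Phi(x_i)-M_i)\|_\infty\le C\sqrt{N\Lambda}$. Hence

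$$\Big|\sum_{i\in S}(w^\top x_i)^a-\sum_{i\in S}\langle M_i^{(a)},w^{\otimes a}\rangle\Big|\le C\sqrt{N\Lambda}\,(B\|w\|_1)^a\le Ck^{a/2}\sqrt N r^a .$$

Both claims follow from $M_i\in\mathcal C$. ∎

Call $(r,\bar\beta)$ *admissible* if $r$ is the radius of a pass, $\bar\beta\in(r/\tau)\mathbb Z^p$ is $\tau$-sparse, and $\|\bar\beta-\beta^*\|_2\le r$. Draw all uniform variables in advance, so that a pass is defined for every admissible pair. Put $n_0=\lfloor m/(12\Lambda)\rfloor$.

**Lemma 2.5.** With probability at least $1-\delta$, the following hold simultaneously for all admissible pairs.

(a) At most $2o+\Lambda$ samples are noisy.

(b) $\sum_{i\in S\text{ clean}}\big(\sigma(y_it_i(\beta^*))-\log2\big)\le2\tau\Lambda$.

(c) If $|S|<N$, then every nonzero $z\in\mathbb Z^p$ with $\|z\|_1\le n_0$ satisfies $|z^\top x_i|\ge\|z\|_2$ for at least $m/8$ indices $i\in S$.

*Proof.* The number $X$ of noisy samples has $\mathbb Ee^X\le e^{2o}$, so (a) fails with probability at most $e^{-\Lambda}$.

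There are at most $n\binom p\tau(2\tau+1)^\tau\le n(3ep)^\tau\le e^{\tau\Lambda}$ admissible pairs. Fix one. Then $u_i,Z_i,M_i$ depend only on the samples and uniform variables preceding $i$.

For (b), condition on this past, on $x_i$, and on sample $i$ being clean and selected. Tests (S1) and (S2) ignore the label, so the odds of $y_i=+1$ are

$$\frac{s(\beta^{*\top}x_i)\,s(-h_i)}{s(-\beta^{*\top}x_i)\,s(h_i)}=e^{t_i(\beta^*)} .$$

The label thus has law $s(y\,t_i(\beta^*))$. As $e^{\sigma}=1/s$, the exponential of the $i$th summand has conditional mean one. By Markov's inequality, (b) fails with probability at most $e^{-2\tau\Lambda}$.

For (c), fix $z$ and condition on the past. Under $\nu_i$, the moment of order $\Lambda$ gives $\Pr(\|x\|_\infty>B)\le pe^{-\Lambda}\le1/16$. The second moment gives $\Pr(|u_i^\top x|>12Kr)\le1/18$. So (S1) fails with $\nu_i$-probability at most $1/8$.

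Let $E$ be the set of $x\in[-B,B]^p$ that fail (S2), and suppose $\nu_i(E)\ge1/4$. We claim that $\bar M=\mathbb E_{\nu_i}[\Phi(x)\mid E]$ lies in $\mathcal C$. Its entries lie in $[-1,1]$. For unit $u$ we have $\nu_i(|u^\top x|\ge1\mid E)\ge1/2$, so $\bar M^{(2)}\succeq I/2$. Finally,

$$4\,\mathbb E_{\nu_i}(u^\top x)^a-\langle\bar M^{(a)},u^{\otimes a}\rangle=\mathbb E_{\nu_i}\Big[\Big(4-\frac{\mathbf 1_E}{\nu_i(E)}\Big)(u^\top x)^a\Big]$$

is a sum of squares, and Fact 2.3 completes the claim. The choice of $M_i$ now gives $\langle Z_i,\bar M-M_i\rangle\le1/N$. This is impossible, since every point of $E$ fails (S2). Hence $\nu_i(E)<1/4$.

The set $F$ of points that pass (S1) and (S2) and satisfy $|z^\top x|\ge\|z\|_2$ therefore has $\nu_i(F)\ge1/2$. Suppose the quota is not yet reached. By (A3) and $s(h)+s(-h)=1$, sample $i$ is selected with $x_i\in F$ with probability at least $q_i/2$.

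Let $\xi_i$ indicate this event, and set $\xi_i=1$ once the quota is reached. Then $\mathbb Ee^{-\sum_i\xi_i}\le e^{-(1-1/e)m/2}$, so $\Pr(\sum_i\xi_i<m/8)\le e^{-m/6}$. There are at most $(2p+1)^{n_0}\le e^{m/12}$ choices of $z$. By (3), (c) fails with probability at most $e^{-m/12}\le e^{-2\tau\Lambda}$.

A union bound over the pairs gives total failure probability at most $3e^{-\Lambda}\le\delta$. ∎

Let $\rho(t)=\log\cosh(t/2)$, an even convex function. It satisfies

$$\sigma(yt)=\log2+\rho(t)-\frac{yt}2,\qquad \rho(t/2)\ge\frac{t^2}{8(4+|t|)} .\tag{4}$$

The inequality follows by integrating $\tanh a\ge a/(1+a)$ for $a\ge0$.

**Lemma 2.6.** On the event of Lemma 2.5, every pass from an admissible pair satisfies

$$\sum_{i\in S}\rho\Big(\frac{(\tilde\beta-\beta^*)^\top x_i}2\Big)\le CrV,\qquad \Big\|\sum_{i\in S}y_ix_i\Big\|_\infty\le CV .$$

*Proof.* The vector $u^*=\beta^*-\bar\beta$ has $\|u^*\|_2\le r$ and $\|u^*\|_1\le\sqrt{2\tau}\,r$. Thus $u^*$ and all $u^*\pm re_j$ lie in $\mathcal U$. Fact 2.2 for the first learner gives

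$$\sum_{i\in S}y_it_i(\beta)\le12\sqrt\tau rB\sqrt{N\Lambda}\le CrV\qquad\text{for all }\beta\in\bar\beta+\mathcal U.\tag{5}$$

By (S1), a selected noisy sample has

$$\sigma(y_it_i(\beta^*))-\log2\le|t_i(\beta^*)|\le|u^{*\top}x_i|+12Kr .$$

Split these samples into a group of size at most $2o$ and a group of size at most $2\Lambda$. On the first group, Hölder's inequality and Lemma 2.4 bound $\sum|u^{*\top}x_i|$ by $Cr\min_ao^{1-1/a}G_a^{1/a}$. On the second, the sum is at most $2\Lambda\sqrt{2\tau}\,rB\le Crk$. Adding Lemma 2.5(b) and using (3),

$$\ell(\beta^*)-|S|\log2\le CrV.\tag{6}$$

The same bound holds for $\tilde\beta$, since $\ell(\tilde\beta)\le\ell(\beta^*)+1$. By (4) and (5), $\sum_S\rho(t_i(\beta))\le CrV$ for both $\beta=\beta^*$ and $\beta=\tilde\beta$. The first claim follows from $\rho((t-t')/2)\le(\rho(t)+\rho(t'))/2$.

Since $\rho\ge0$, (4) and (6) give $\sum_Sy_it_i(\beta^*)\ge-CrV$. Comparing with (5) at $\beta=\beta^*\pm re_j$ proves the second claim. ∎

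**Theorem 2.7.** Assume (A1)–(A3). Let $k=\tau\log^2(20np/\delta)$ and $\mathcal R=\mathcal R(k,\min\{n,N_\star\})\le\mathcal R_\star(k)$. If $\mathcal R\le c$, then Algorithm 1 runs in time $(np)^{O(b)}$, and with probability at least $1-\delta$ its $\tau$-sparse output satisfies

$$\|\hat\beta-\beta^*\|_2\le C\mathcal R .$$

On the same event, every selected set has $m/8\le|S|\le CN_\star$ and $\|\sum_{i\in S}y_ix_i\|_\infty\le C\mathcal R\,|S|$.

*Proof.* We have $\mathcal R(k,N)\le\sqrt{2C_0}\,\mathcal R$, so $r_{\min}\le1$ if the constant in the hypothesis is small enough. Each pass solves $O(n)$ convex programs to inverse-polynomial accuracy, which gives the running time.

Let $R=\|\beta^*\|_2$. Applying (A3) with the label opposite to the sign of $\beta^{*\top}x$ gives

$$\tfrac78q_i\le\mu_i\big(y\,\beta^{*\top}x\le-R\big)\le e^{-R}.$$

Summing over $i$ yields $R\le\log(2n)\le\Lambda$, so the first pair is admissible.

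Work on the event of Lemma 2.5 and consider a pass from an admissible pair. Put $w=\tilde\beta-\beta^*$, so that $\|w\|_2\le3r$ and $\|w\|_1\le5\sqrt\tau r$. By Lemma 2.6,

$$Y:=\sum_{i\in S}\rho(w^\top x_i/2)\le CrV .$$

Suppose that $\|w\|_2\ge r/8$.

*Case 1: $|S|=N$.* Then $N\le n$, so $N\ge C_0N_\star\ge C_0k^2$. Write $A_j=\sum_S|w^\top x_i|^j$. For large $C_0$, Lemma 2.4 gives $A_2\ge Nr^2/256$ and $A_4\le CG_4r^4$. By (4) and two applications of Cauchy–Schwarz,

$$Y\ge\frac{A_2^2}{8(4A_2+A_3)}\ge\frac{A_2}{8\big(4+\sqrt{A_4/A_2}\big)}\ge c\,r\min\Big\{Nr,\ \frac{N^{3/2}}{\sqrt{G_4}}\Big\}.$$

By (3), $Nr\ge C_1V$. Taking $a=2$ in (1) gives $V\le C\sqrt{N(k+o)}$. Since $k+o\le2m$, the choice of $N_\star$ gives

$$\frac{(k+o)G_4}{N^2}=\frac{k+o}N+\frac{(k+o)k^2}{N^{3/2}}\le\frac3{C_0}.$$

Hence $Y\ge c\min\{C_1,\sqrt{C_0}\}\,rV$.

*Case 2: $|S|<N$.* We use Maurey's sampling argument. The unit vector $\bar w=w/\|w\|_2$ has $\|\bar w\|_1\le40\sqrt\tau$. Let $w'$ be the average of $n_0$ independent vectors, each equal to $\|\bar w\|_1\operatorname{sign}(\bar w_j)e_j$ with probability $|\bar w_j|/\|\bar w\|_1$. By (3),

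$$\mathbb E\|w'-\bar w\|_2^2\le\frac{1600\tau}{n_0}\le\frac C{C_1^2},\qquad \mathbb E\sum_{i\in S}\big((w'-\bar w)^\top x_i\big)^2\le\frac{1600\tau B^2N}{n_0}\le\frac{Cm}{C_1^2}.$$

For large $C_1$, Markov's inequality gives a realization with $\|w'\|_2\ge1/2$ for which at most $m/16$ indices in $S$ have $|(w'-\bar w)^\top x_i|>1/4$. This $w'$ is a multiple of an integer vector covered by Lemma 2.5(c). So at least $m/16$ selected samples have $|\bar w^\top x_i|\ge1/4$, and thus $|w^\top x_i|\ge r/32$. By (4) and (3),

$$Y\ge c\,mr\min(r,1)\ge c\,C_1rV .$$

Fix $C_0,C_1$ large enough that both cases contradict $Y\le CrV$. Then $\|w\|_2<r/8$. As $\beta^*$ is $\tau$-sparse, keeping the $\tau$ largest entries at most doubles this error, and rounding adds at most $r/4$. The new $\bar\beta$ lies on the next grid and within $r/2$ of $\beta^*$.

By induction, $\|\hat\beta-\beta^*\|_2<r_{\min}\le C\mathcal R$. The claims about $S$ follow from Lemmas 2.5(c) and 2.6. ∎

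If the model has a bias term, its constant feature has magnitude at least one by regularity. The numbers of samples selected from the two classes then differ by at most $C\mathcal R|S|$, whatever the original imbalance. Also, at most $(C\mathcal R/t)^2$ features with $|\beta_j^*|\ge t$ are missed.

The last column of Table 1 follows with $b=4$. For the first two rows, use $\mathcal R\le\mathcal R(k,n)$ and $a=2$. For the last two, use (2).

## 3 Lower Bounds

We now construct datasets on which low-degree tests [18] and SQ algorithms [19] cannot improve on Theorem 2.7. In this section, $D$ is an integer with $1\le D\le\tau/2$, and $k=\tau/D$.

### 3.1 Datasets

Let $\varphi_\gamma$ be the density of $N(0,\gamma)$, and $\varphi=\varphi_1$. A *profile* is a law of $(z,y)\in\mathbb R\times\{\pm1\}$ with two parts.

- In the clean part, $z$ has an even density $f$ of mass $1-\epsilon$, and $y$ has law $s(y\theta z)$, where $0<\theta\le1$.
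- The noisy part has mass $\epsilon$. Draw a uniform sign $\varsigma$ and a uniform $l\in\{1,\dots,L\}$. Then independently draw $z\sim N(\varsigma lT,1)$ and a label with mean $\varsigma\omega_l$. Here $L\le b/2$, $1\le T\le\sqrt k$, and $|\omega_l|\le1$.

Let $v$ range over the vectors with $\tau$ entries equal to $1/\sqrt\tau$ and the rest zero. Under $P_v$, the features are $x=16g$, where $(v^\top g,y)$ follows the profile and $g$ is independently standard Gaussian on $v^\perp$. Thus $\beta^*=\theta v/16$. Under $P_0$, $g\sim N(0,I_p)$, the label is an independent fair sign, and $\beta^*=0$.

Suppose $f\ge\gamma\varphi$. The law of $16g$, for standard Gaussian $g$ conditioned on $|v^\top g|\le2$, is $22$-regular. It gives (A3) with $q_i=\gamma/12$, because $\frac34s(-2)\ge\frac1{12}$. So $n$ samples from $P_v$ or $P_0$ satisfy (A1)–(A3) with $K=22$ whenever

$$f\ge\gamma\varphi,\qquad\gamma n\ge12m,\qquad\epsilon n\le o.\tag{7}$$

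Let $H_j$ be the orthonormal Hermite polynomials, and put $\zeta_j=\mathbb E[y^jH_j(z)]=\zeta_j^{\rm cl}+\zeta_j^{\rm no}$. Since $\mathbb EH_j(N(t,1))=t^j/\sqrt{j!}$,

$$\zeta_j^{\rm cl}=\begin{cases}\int H_jf,&j\text{ even},\\ \int H_j\tanh(\theta z/2)f,&j\text{ odd},\end{cases}\qquad \zeta_j^{\rm no}=\frac{\epsilon}{L\sqrt{j!}}\sum_{l=1}^L(lT)^j\times\begin{cases}1,&j\text{ even},\\ \omega_l,&j\text{ odd}.\end{cases}$$

**Lemma 3.1.** If $m\le k^b$, there are a profile and an integer $n\le CN_\star$ satisfying (7) and

$$\theta\ge c\min\{1,\mathcal R_\star(k)\},\qquad f\le2\sqrt n\,\varphi,\qquad n\sum_{j\ge1}\zeta_j^2k^{-j}\le C.\tag{8}$$

*Proof.* We use two observations. First, Cramér's inequality $|H_j(z)|\le1.09\,e^{z^2/4}$ [20, 22.14.17] gives $|\zeta_j^{\rm cl}|\le2$ when $f$ is a mixture of centered Gaussians of variance at most one.

Second, the matrix $(l^j)$ with $l\le L$ and $j=1,3,\dots,2L-1$ is a scaled Vandermonde matrix, so it is invertible. As $T\ge1$, we can choose $|\omega_l|\le1$ to make $\zeta_1=\zeta_3=\dots=\zeta_{2L-1}=0$ whenever

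$$|\zeta_j^{\rm cl}|\le c\,\epsilon T\qquad(j=1,3,\dots,2L-1).\tag{9}$$

We give four constructions. In each, (7) and $f\le2\sqrt n\,\varphi$ follow directly from the choice of parameters.

*I. No noisy or uninformative samples.* Take $\epsilon=0$, $\gamma=1$, $f=\varphi$, $n=\lceil12m\rceil$, and $\theta=\min\{1,\sqrt{k/m}\}$. Then $|\zeta_j|\le\theta$ for $j\ge1$, so the last expression in (8) is at most $Cm\theta^2/k\le C$.

*II. Uninformative samples,* for $m\le k^2/96$. Take $\epsilon=0$, $n=\lceil k^2\rceil$, $\gamma=12m/n$,

$$f=\gamma\varphi+(1-\gamma)\varphi_\gamma,\qquad \theta=\min\{1,k^{3/2}/m\}.$$

Then $|\zeta_1|\le\theta\gamma\le12/\sqrt k$ and $|\zeta_j|\le2$, so the expression is at most $Cn/k^2\le C$.

*III. Noisy samples that hide uninformative ones,* for $o\ge k$ and $m\le(k^2o)^{2/3}/96$. Take

$$n=\lceil(k^2o)^{2/3}\rceil,\quad\gamma=\frac{12m}n,\quad\epsilon=\frac on,\quad L=2,\quad f=\gamma\varphi+(1-\gamma-\epsilon)\varphi_\gamma .$$

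Choose $T$ so that $\mathbb Ez^2=1$, that is, $\zeta_2=0$. As $\gamma,\epsilon\le1/8$, this gives $\epsilon T^2\in[1/4,2/5]$. Since $o\ge k$, it follows that $1\le T^2\le k$.

For $j=1,3$ we have $|\zeta_j^{\rm cl}|\le C\theta\int(z^2+z^4)f\le C\theta\gamma$. So (9) holds with $\theta=\min\{1,c\sqrt{on}/m\}$, and we obtain $\zeta_1=\zeta_3=0$. For $j\ge4$, $|\zeta_j|\le2+\epsilon(2T)^j/\sqrt{j!}$. Therefore

$$n\sum_{j\ge1}\zeta_j^2k^{-j}\le\frac{Cn(1+\epsilon^2T^8)}{k^4}\le\frac{Cn^3}{o^2k^4}\le C .$$

*IV. Higher moments,* for $o\ge\sqrt m$ and an even $a\in[2,b-2]$ with $m\le k^{a+2}$. Take $n=\lceil24m\rceil$, $\gamma=1/2$, $L=a/2+1$, $\epsilon=c'o/n$ for a small constant $c'$, and

$$T=\min\Big\{(m/o)^{1/a},\ \sqrt k\,(\sqrt m/o)^{1/(a+2)}\Big\}\in[1,\sqrt k].\tag{10}$$

The polynomials $H_0,H_2,\dots,H_a$ span the even polynomials of degree at most $a$. So there is one such polynomial $f_1$ with

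$$\int_{-1}^1f_1=0,\qquad\int_{-1}^1f_1H_j=-\zeta_j^{\rm no}\quad(j=2,4,\dots,a),$$

and it satisfies $|f_1|\le C\epsilon T^a\le Cc'$ on $[-1,1]$. Put $f=(1-\epsilon)\varphi+f_1\mathbf 1_{[-1,1]}$. For small $c'$, we have $\varphi/2\le f\le2\varphi$.

The odd clean coefficients are at most $C\theta$ in magnitude, so (9) holds with $\theta=c\,\epsilon T$, which is of order $oT/m$. Now $\zeta_1=\dots=\zeta_{a+1}=0$, and $|\zeta_j|\le C\epsilon T^a+\epsilon(LT)^j/\sqrt{j!}$ for larger $j$. Hence

$$n\sum_{j\ge1}\zeta_j^2k^{-j}\le Cn\epsilon^2(T^2/k)^{a+2}\le C .$$

It remains to choose among the constructions. Suppose $m\le(k^2\max\{k,o\})^{2/3}/96$. Use II if $o\le k$ and III otherwise. The bound on $\theta$ follows from $\mathcal R_\star\le C\sqrt{(k+o)N_\star}/m$.

Otherwise $N_\star\le Cm$ and $m\ge k^2/96$. Let $a\ge2$ be the smallest even integer with $m\le k^{a+2}$. Then $a\le b-2$ and $k^a\le96m$. The terms $a$ and $a+2$ in (1) give

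$$\mathcal R_\star\le C\big(\sqrt{k/m}+oT/m\big),$$

where $T$ is the minimum in (10) and $oT=0$ if $o=0$. If $o\le\sqrt m$, then $oT\le\sqrt{km}$ and I suffices. If not, use whichever of I and IV has the larger $\theta$. ∎

### 3.2 Results

An SQ algorithm accesses a distribution through an oracle $\mathrm{VSTAT}(t)$ [19]. Given a query $F:\mathbb R^p\times\{\pm1\}\to[0,1]$ with mean $\mu$, the oracle may return any value within $\max\{1/t,\sqrt{\mu(1-\mu)/t}\}$ of $\mu$. The parameter $t$ plays the role of the sample size.

**Theorem 3.2.** Let $k=\tau/D\ge2$, $p\ge\tau^2$, $o\le m$, and $1\le m\le k^b$. There are $n\le CN_\star$ and distributions $P_0$, $P_v$ whose $n$-fold products satisfy (A1)–(A3) with $K=22$. Their parameters are $\beta^*=0$ under $P_0$ and $\|\beta^*\|_2=\Delta\ge c\min\{1,\mathcal R_\star(k)\}$ under every $P_v$. Moreover:

(i) For uniform $v$, every polynomial $F$ of degree at most $D$ in the $n$ samples satisfies

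$$\big|\mathbb E_v\mathbb E_{P_v^n}F-\mathbb E_{P_0^n}F\big|\le C\frac{\tau}{\sqrt p}\sqrt{\operatorname{Var}_{P_0^n}F}.$$

(ii) An algorithm that uses $\mathrm{VSTAT}(cn)$ and has error below $\Delta/2$ with probability at least $2/3$ on each of these distributions needs at least $c\,n^{-3/2}(p/\tau^2)^D$ queries.

*Proof.* Take the profile of Lemma 3.1. It is invariant under $(z,y)\mapsto(-z,-y)$, so

$$\frac{dP_v}{dP_0}=\sum_{j\ge0}\zeta_j\,y^jH_j(v^\top g),\qquad\zeta_0=1 .$$

Put $\phi(t)=\sum_j\zeta_j^2t^j$. By (8), $\phi(1/k)\le1+C_2/n$ for a constant $C_2$. Recall that $\mathbb E\,H_i(v^\top g)H_j(v'^\top g)$ equals $(v^\top v')^j$ if $i=j$, and zero otherwise.

Fix $v$ and draw $v'$ uniformly. Then $v^\top v'=J/\tau$, where the overlap $J$ is hypergeometric. With $\lambda=\tau^2/p\le1$, its $j$th factorial moment is at most $\lambda^j$. Thus $\Pr(J=j)\le\lambda^j/j!$. Expanding powers in falling factorials also gives $\mathbb EJ^d\le\lambda d^d$ for $d\ge1$.

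For (i), project the likelihood ratio of $\mathbb E_vP_v^n$, minus one, onto the functions of degree at most $D$ in the features. Writing $[t^d]$ for the coefficient of $t^d$, the squared norm of the projection is

$$\sum_{d=1}^D[t^d]\phi(t)^n\;\mathbb E(J/\tau)^d\le\lambda\,\phi(1/k)^n\le e^{C_2}\lambda .$$

Cauchy–Schwarz gives (i).

For (ii), the covariance under $P_0$ of two likelihood ratios is $\chi(v,v')=\phi(J/\tau)-1\ge0$. It is at most $C_2/n$ when $J\le D$. Parseval's identity and $f\le2\sqrt n\,\varphi$ give $\sum_j(\zeta_j^{\rm cl})^2\le C\sqrt n$. So for every $J$,

$$\chi(v,v')\le C\sqrt n+2e^{L^2T^2J/\tau}\le C\sqrt n\,e^{b^2J}.$$

Hence $\mathbb E_{v'}[\chi\,\mathbf 1_{J>D}]\le C\sqrt n\,\lambda^D$. If a set $\mathcal W$ contains a fraction $\pi$ of all $v$, the average of $\chi$ over $\mathcal W^2$ is therefore at most $C_2/n+C\sqrt n\,\lambda^D/\pi$.

Let $t=n/(4C_2)$ and fix a query $F$. Suppose its null mean $\mu_0$ is not a valid answer under $P_v$, where the mean is $\mu$. Then

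$$\operatorname{Var}_{P_0}F\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|\mu-\mu_0|<2t(\mu-\mu_0)^2 .$$

Let $\mathcal W$ collect the $v$ for which this happens with a given sign of $\mu-\mu_0$. By Cauchy–Schwarz, if $\mathcal W$ is nonempty, the average of $\chi$ over $\mathcal W^2$ exceeds $1/(2t)=2C_2/n$. This forces $\pi\le Cn^{3/2}\lambda^D$.

Now fix the algorithm's random bits and answer every query with its null mean. With fewer queries than stated, these answers are all valid for at least $9/10$ of the $v$. No output is at distance below $\Delta/2$ from both parameters. So the success probability under $P_0$ and the average success probability under $P_v$ sum to at most $11/10$, and they cannot both reach $2/3$. ∎

Take $D=\lceil\log^2\tau\rceil$ and $p\ge\tau^3$, with $n$, $p$ and $1/\delta$ polynomial in $\tau$. The advantage in (i) then tends to zero, and the query bound in (ii) is superpolynomial. Since $\mathcal R_\star(Ak)\le A^{3/2}\mathcal R_\star(k)$ for $A\ge1$, Theorems 2.7 and 3.2 agree up to logarithmic factors once $b$ is chosen with $m\le k^b$.

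In particular, let $o=\eta m$ and $m\le\eta^5k^4$. Then $m\le m_\star$, and by (2) the lower bound on the error is an absolute constant. This is the quartic barrier in Table 1. Proposition A.1 shows that the barrier is not information-theoretic.

## 4 Discussion and Conclusion

We gave a polynomial-time method that selects samples and features while fitting a logistic model. Under (A1)–(A3), its error is optimal up to logarithms relative to low-degree tests and SQ algorithms.

The results give a precise form to the view of [1] that the problems of such data interact. Uninformative samples can create a sparse direction of low variance, which second moments reveal. A few noisy samples can restore that variance and also cancel the signal of the informative ones. Only fourth moments then expose the direction. At a fixed noise ratio $\eta$, this raises the requirement to $\tau^4$, and the hard dataset at that threshold has only $O(m/\eta)$ samples in total.

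The guarantee is for Algorithm 1, not for the trimmed objective of [1]. It requires independent samples, so corruptions may depend on $\beta^*$ but not on the other realized samples. It also requires the bounds $\tau,m,o,K$ as inputs. The semidefinite programs are large, and we have not tested the method on data. Finally, Theorem 3.2 concerns two restricted models of computation. It is evidence, not proof, of hardness for all polynomial-time algorithms, and low-degree predictions can fail [21]. Natural next steps are a reduction from a standard hardness assumption and a guarantee against corruptions chosen after seeing the data.

## Appendix: Estimation by Exhaustive Search

The following estimator is a ρ-estimator in the sense of [22]. We include a short analysis for our model.

**Proposition A.1.** Assume (A1)–(A3) and $m\ge C(\tau\Lambda+o)$. There is an estimator with error at most $C\sqrt{(\tau\Lambda+o)/m}$ with probability at least $1-\delta$.

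*Proof.* Let $\mathcal N$ be the set of $\tau$-sparse vectors whose entries are multiples of $1/(n\tau B)$ in $[-2\Lambda,2\Lambda]$. Then $\log(|\mathcal N|/\delta)\le C\tau\Lambda$. Define the antisymmetric function

$$\Psi(\beta,\beta')=\sum_{i:\|x_i\|_\infty\le B}\tanh\frac{\sigma(y_i\beta^\top x_i)-\sigma(y_i\beta'^\top x_i)}4,$$

and let $\hat\beta$ minimize $\max_{\beta'\in\mathcal N}\Psi(\beta,\beta')$ over $\beta\in\mathcal N$.

Fix $\beta'$ and put $\xi=\sqrt{s(y\beta'^\top x)/s(y\beta^{*\top}x)}$. A summand of $\Psi(\beta^*,\beta')$ equals $\psi=(\xi-1)/(\xi+1)$, and

$$e^{\psi/2}\le1+\frac\psi2+\frac{\psi^2}4\le1+\frac{\xi-1}4 .$$

For a clean sample, $\mathbb E[\xi^2\mid x]=1$, so $\mathbb E[\xi-1\mid x]=-\frac12\mathbb E[(\xi-1)^2\mid x]$. For at least one of the two labels, $|\log\xi|\ge|(\beta'-\beta^*)^\top x|/4$. For a noisy sample, $e^{\psi/2}\le2$. By (A3) and independence,

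$$\mathbb E\,e^{\Psi(\beta^*,\beta')/2}\le\exp\big(o-cm\min\{1,\|\beta'-\beta^*\|_2^2\}\big).$$

As shown in the proof of Theorem 2.7, $\|\beta^*\|_2\le\Lambda$. The rounding $\beta^\circ\in\mathcal N$ of $\beta^*$ therefore satisfies $|\Psi(\beta^\circ,\cdot)-\Psi(\beta^*,\cdot)|\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\Psi(\beta^\circ,\beta')\le C(\tau\Lambda+o)-cm\min\{1,\|\beta'-\beta^*\|_2^2\}\qquad\text{for all }\beta'\in\mathcal N .$$

The choice of $\hat\beta$ gives

$$-\Psi(\beta^\circ,\hat\beta)=\Psi(\hat\beta,\beta^\circ)\le\max_{\beta'}\Psi(\beta^\circ,\beta')\le C(\tau\Lambda+o).$$

Taking $\beta'=\hat\beta$ in the preceding display proves the claim. ∎
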